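# Causal Conclusions that Cannot Flip

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly and Mayo-Wilson showed that every causal arrow inferred from non-experimental Gaussian or discrete data can be reversed any number of times as the sample grows. The usual remedy is to strengthen faithfulness. We drop faithfulness altogether and presuppose only that no variable has more than $K$ direct causes. We determine exactly which conclusions "$X$ causes $Y$" can then be established with a uniform bound on the chance of error. Up to an additive term set by the in-degree of the apparent network, the dividing line is the cost of eliminating $X$ from the moral graph of the ancestors of $Y$. For smaller $K$ the conclusion can be verified and never retracted. For larger $K$ it can flip any number of times. In random networks with $d$ variables and mean degree $k\ge\log^2 d$, the line falls at order $\min(k^2,d)$. For Gaussian networks with random, moderate weights, almost all causal relations are verified from polynomially many observations, even if $K$ overstates the true in-degree by an arbitrary constant factor. The error guarantee also tolerates bounded clusters of hidden confounders.

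## 1 Introduction

An experimenter can wait for significant evidence, announce that $X$ causes $Y$, and bound the chance of a false announcement. Robins et al. (2003) showed that the Markov and faithfulness assumptions give the observational researcher no such bound. Kelly and Mayo-Wilson (2010) showed that a consistent method can even be made to reverse an arrow repeatedly. They proposed to justify discovery methods by how seldom they retract. The question of what guarantee causal discovery should offer remains under debate (Kugler et al. 2026).

Existing guarantees for causal direction restrict the *parameters* of the true model. They assume strong faithfulness (Zhang and Spirtes 2003), a quantitative faithfulness condition on triangles (Spirtes and Zhang 2014), non-Gaussian errors (Genin and Mayo-Wilson 2020), or equal error variances (Strieder et al. 2021). The first of these fails on much of the parameter space (Uhler et al. 2013).

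Other work weakens the goal. Lin and Zhang (2020) dispense with faithfulness and obtain convergence almost everywhere. Jahn et al. (2026) control false discoveries under bounded degree and a very weak faithfulness condition. They count a submodel of the truth as error-free, so their bound does not cover flips. Zhao (2026) studies the length of honest intervals near a single weak edge.

We restrict only the *graph*, by a bound $K$ on the number of direct causes. All parameter values are allowed, including arbitrarily weak edges and exact cancellations. That may seem to be of little use, since the familiar flips need only a few extra edges. But to place an effect before its cause in a large network, one must account for all the dependencies that conditioning on the effect creates. Often no sparse graph can do so. We prove three things.

1. The **causal stability theorem** (theorem 1) gives the exact value of $K$ below which a conclusion is verifiable. One method verifies all such conclusions and never retracts. Slightly above that value, every consistent method can be made to flip any number of times.
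2. In a random network with in-degrees up to about $k$, almost all arrows are stable until $K$ reaches order $\min(k^2,d)$. Beyond that order none is (theorem 2).
3. If $K=O(k)$, polynomially many observations suffice to verify almost all causal relations of such a network (theorem 3).

Several ingredients are borrowed. Our notion of verification follows Genin and Kelly (2017). Wang et al. (2023) invert tests to obtain confidence sets of causal orders in identifiable models. The link between reordering a network and variable elimination is familiar from arc reversal (Shachter 1986), model inversion (Webb et al. 2018) and sparsest permutation search (Raskutti and Uhler 2018). To our knowledge, it has not been used to obtain error control for causal direction. Unlike sparsest permutation search, we do not assume that the truth is the sparsest graph that fits.

## 2 Sparse Models and Honest Methods

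Let $V$ be a set of $d$ observed variables. Their distribution is either nondegenerate Gaussian with mean zero, or discrete on fixed finite ranges with at least two values each. Write $u\amalg v\mid P$ for conditional independence, and call such a statement a **constraint**.

A **causal model** consists of a DAG $H$, on $V$ and possibly some hidden variables, and a distribution that is Markov for $H$. Say that $X$ **causes** $Y$ if $X$ is a proper ancestor of $Y$ in $H$.

A linear order of $V$ has **width at most $K$** in $H$ if each $v$ has a set of at most $K$ predecessors that d-separates it from its other predecessors. A model is **$K$-sparse** if every order of $V$ that puts causes before their effects has width at most $K$.

Without hidden variables, this says exactly that each variable has at most $K$ parents. With hidden variables, it suffices that each district of the latent projection, together with its parents, has at most $K+1$ members. That follows from the ordered local Markov property (Richardson 2003). In particular, $X$ and $Y$ may share a hidden cause.

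A method announces a set of causal claims at each sample size. It is **honest at level $\alpha$** if, in every $K$-sparse model, the chance that it ever announces a false claim is at most $\alpha$. A claim is **stable** at $p$ if it is true in every $K$-sparse model whose observed distribution lies in some neighborhood of $p$.

We will describe what can be learned at a distribution $p$ that is faithful to some DAG $G$ on $V$. Call $G$ the **apparent network**. It is what a standard discovery method converges to, up to equivalence. The true graph $H$ need not be equivalent to $G$, and honesty is required whether or not an apparent network exists.

## 3 Causal Orders

Fix a DAG $G$ on $V$. Let $\mathrm{An}(A)$ consist of $A$ and its ancestors. The **moral graph** $M(A)$ is the undirected graph on $\mathrm{An}(A)$ that joins two vertices if they are adjacent in $G$ or have a common child in $\mathrm{An}(A)$.

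Let $\pi$ be an order of $V$, and let $A$ be the set of predecessors of $v$. Define $\mathrm{pa}_\pi(v)$ to be the set of $u\in A$ joined to $v$ in $M(A\cup\{v\})$ by a path with no interior vertex in $A$. Let $G_\pi$ be the DAG with these parent sets.

**Proposition 1.** *The width of $\pi$ in $G$ is the maximum in-degree of $G_\pi$. Every distribution Markov for $G$ is Markov for $G_\pi$.*

**Proof:** A set $P\subseteq A$ d-separates $v$ from $A\setminus P$ if and only if it separates them in $M(A\cup\{v\})$ (Lauritzen et al. 1990). That holds if and only if $P\supseteq\mathrm{pa}_\pi(v)$. The second assertion follows by applying the chain rule along $\pi$. ⊣

We also use two standard facts.

- Two DAGs have the same Markov distributions if they have the same skeleton and the same unshielded colliders (Verma and Pearl 1991).
- In both the Gaussian and the discrete case, almost all parameters of a DAG are faithful to it (Spirtes et al. 2000, Meek 1995). Hence every distribution Markov for a DAG is a limit, in total variation, of distributions faithful to it.

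## 4 A Method that Never Retracts

At each sample size, test the constraints $u\amalg v\mid P$ with $|P|\le K$. There are at most $d^{K+2}$ of them. Rejections are permanent. We need tests with two properties:

- **(T1)** With chance at least $1-\alpha$, no true constraint is ever rejected.
- **(T2)** Almost surely, every false constraint is eventually rejected.

In the Gaussian case, for $n\ge 2K+2$, reject when the sample partial correlation $\hat\rho$ exceeds in absolute value
$$\lambda_n=8\sqrt{\log(16n^2d^{K+2}/\alpha)/n}.$$
The statistic $\hat\rho$ is distributed as the uncentered correlation of $n-|P|$ draws of a standardized Gaussian pair $(\xi,\eta)$ with correlation $\rho$. If the empirical second moments of $\xi$, $\eta$ and $\xi\pm\eta$ have relative error at most $\delta<1$, then $|\hat\rho-\rho|\le2\delta$. The bound $\Pr(|\chi^2_m/m-1|>\delta)\le2e^{-m\delta^2/8}$ therefore gives
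$$\Pr(|\hat\rho-\rho|>\lambda)\le 8e^{-n\lambda^2/64}.$$
So at sample size $n$ all estimates are within $\lambda_n$ of the truth, except with chance $\alpha/(2n^2)$. Summing over $n$ gives (T1), and the Borel–Cantelli lemma gives (T2).

In the discrete case, use Hoeffding's inequality to choose $\eta_n\to0$ such that the empirical distribution is within $\eta_n$ of the truth in total variation, except with chance $\alpha/(2n^2)$. Reject if
$$|\hat p(a,b,c)\hat p(c)-\hat p(a,c)\hat p(b,c)|>4\eta_n$$
for some values $a,b,c$ of $u,v,P$. The same reasoning applies.

Call an order **tenable** if each $v$ has a set $P$ of at most $K$ predecessors such that no constraint $v\amalg u\mid P$, with $u$ another predecessor, has been rejected. Define the method $M_\alpha$ as follows.

> Announce "some member of $S$ causes $Y$" when no tenable order puts $Y$ before all members of $S$.

Here $Y\notin S$. When $S=\{X\}$, the claim is that $X$ causes $Y$. If no order at all is tenable, the data have refuted the bound $K$.

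**Proposition 2.** *$M_\alpha$ is honest at level $\alpha$ and never retracts a claim.*

**Proof:** The set of tenable orders only shrinks, so claims persist. On the event in (T1), every order that puts true causes before their effects stays tenable. One such order lists the observed causes of $Y$ first and $Y$ next. If no member of $S$ causes $Y$, that order prevents the announcement. ⊣

There is a shortcut that avoids searching over orders. Say that $S$ is **locked** to $Y\notin S$ if, for each $v\in S$ and each $P\subseteq V\setminus\{v\}$ with $|P|\le K$, some constraint $v\amalg u\mid P$ with $u\in S\cup\{Y\}$ has been rejected.

**Proposition 3.** *If $S$ is locked to $Y$, then $M_\alpha$ announces of each member of $S$ that it causes $Y$. There is a largest set locked to $Y$, and it can be computed from the test results in time $d^{K+O(1)}$.*

**Proof:** In a tenable order, the last member of $S\cup\{Y\}$ cannot belong to $S$, so it is $Y$. For the computation, start from $V\setminus\{Y\}$ and repeatedly delete a vertex that violates the definition. What remains is locked. No member of a locked set is deleted, because the first such member would still satisfy the definition. ⊣

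## 5 Elimination Width

Let $X$ be a proper ancestor of $Y$ in $G$, and let $\Delta$ be the maximum in-degree of $G$. The **flipping threshold** $\tau(X,Y)$ is the least width in $G$ of an order that puts $Y$ before $X$.

To **eliminate** a vertex from an undirected graph, join its neighbors to one another and delete it. The **cost** of a sequence of eliminations is the largest number of neighbors that a vertex has when it is eliminated. Those neighbors are the remaining vertices that it reaches, in the original graph, by paths whose interior vertices were all eliminated earlier (Rose et al. 1976).

The **elimination width** $\mathrm{ew}(X,Y)$ is the least cost of a sequence of eliminations in $M(Y)$ that ends with $X$ and omits $Y$. It measures the size of the tables that variable elimination must build in order to sum $X$ out of the posterior given $Y$.

**Proposition 4.** $\mathrm{ew}(X,Y)\le\tau(X,Y)\le\mathrm{ew}(X,Y)+\Delta$. *Moreover, there is an order $\pi$ of width at most $\mathrm{ew}(X,Y)+\Delta$ in which $X$ immediately follows $Y$ and*
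$$|\mathrm{pa}_\pi(X)\cup\mathrm{pa}_\pi(Y)|\le\mathrm{ew}(X,Y)+\Delta.$$

**Proof:** Let $\pi$ put $Y$ before $X$. Eliminate from $M(Y)$ the vertices that follow $Y$, in reverse order. Let $v$ be one of them, with predecessor set $A$. Since $Y\in A$, the graph $M(A\cup\{v\})$ contains $M(Y)$. The vertices eliminated before $v$ lie outside $A$, and the other remaining vertices lie in $A$. So the neighbors of $v$ at its elimination belong to $\mathrm{pa}_\pi(v)$. The cost is thus at most the width of $\pi$. Stopping at $X$ gives the lower bound.

For the upper bound, take an optimal sequence. Let $C$ be the connected component of $X$ in the subgraph of $M(Y)$ induced by the eliminated vertices. Dropping the eliminations outside $C$ does not affect those in $C$. Let $N$ be the set of vertices outside $C$ that are adjacent to $C$ in $M(Y)$. These are the neighbors of $X$ at its elimination, so $|N|\le\mathrm{ew}(X,Y)$. Form $\pi$ from three blocks:

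1. $\mathrm{An}(Y)\setminus C$, in a topological order of $G$, which ends with $Y$;
2. $C$, in reverse order of elimination, which begins with $X$;
3. the remaining vertices, in a topological order of $G$.

Let $v$ be in the first block, with predecessor set $A$. Then $\mathrm{An}(A\cup\{v\})\subseteq A\cup\{v\}\cup C$, and $v$ has no child in $\mathrm{An}(A\cup\{v\})$. A path defining $\mathrm{pa}_\pi(v)$ is therefore either a single edge to a parent of $v$ in $G$, or has a nonempty interior in $C$. So $\mathrm{pa}_\pi(v)\subseteq\mathrm{pa}_G(v)\cup N$.

For $v$ in the second block, the relevant moral graph is $M(Y)$. So $\mathrm{pa}_\pi(v)$ is the set of neighbors of $v$ at its elimination. In particular $\mathrm{pa}_\pi(X)=N$. For $v$ in the third block, $\mathrm{pa}_\pi(v)=\mathrm{pa}_G(v)$. ⊣

**Proposition 5.** *If $X$ lies in a subgraph of $M(Y)$ of minimum degree $r$, then $\mathrm{ew}(X,Y)\ge r$. Also, $\mathrm{ew}(X,Y)$ is at most the degree of $X$ in $M(Y)$.*

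**Proof:** The first vertex of the subgraph to be eliminated still has $r$ neighbors. For the second assertion, eliminate $X$ alone. ⊣

For example, take $m$ sources, one of which is $X$. Give each pair of sources a common child, and feed these children into $Y$ through a binary tree. No vertex has more than two parents. But the sources form a clique in $M(Y)$, so $\tau(X,Y)\ge m-1$.

## 6 Causal Stability Theorem

The orientation question of Kelly and Mayo-Wilson asks whether $X\to Y$ is essential, $Y\to X$ is essential, the edge is present but not essential, or it is absent. (An arrow is essential if it occurs in all equivalent DAGs.) Call a $K$-sparse model **standard** if it is faithful and has no hidden variables. Call a method for the orientation question **consistent** if it converges in probability to the true answer in every standard model.

**Theorem 1** (Causal Stability). *Let $p$ be faithful to a DAG $G$ of maximum in-degree $\Delta\le K$, and let $X$ be a proper ancestor of $Y$ in $G$.*

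*(a) If $K<\tau(X,Y)$, and so in particular if $K<\mathrm{ew}(X,Y)$, then "$X$ causes $Y$" is stable at $p$. Almost surely under $p$, the method $M_\alpha$ eventually announces it.*

*(b) If $K\ge\tau(X,Y)$, the claim is not stable at $p$. No method that is honest at level $\alpha$ announces it with chance greater than $\alpha$ under $p$, at any sample size. This remains true if honesty is required only in standard models.*

*(c) Suppose that $K\ge\mathrm{ew}(X,Y)+\Delta+2$ and that $G$ has $2j$ isolated vertices. Let $M$ be consistent and let $\epsilon>0$. Every neighborhood of $p$ contains the distribution $q$ of a standard model with the following property. There are sample sizes $n_0<\dots<n_j$ at which $M$ gives first the answer true of $p$, and then $Y\to X$, $X\to Y$, $Y\to X$, and so on, each with chance greater than $1-\epsilon$ under $q$.*

**Proof:** (a) Every order with $Y$ before $X$ has width greater than $K$ in $G$. So it has a vertex $v$ such that each set $P$ of at most $K$ predecessors leaves $v$ d-connected to another predecessor $u$. By faithfulness, the corresponding constraints $v\amalg u\mid P$ are false at $p$. There are finitely many of them. By (T2) they are all eventually rejected, and $M_\alpha$ makes the announcement.

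These constraints are also false throughout a neighborhood of $p$. A $K$-sparse model in which $X$ does not cause $Y$ has an order of width at most $K$ with $Y$ before $X$. It therefore satisfies one of the constraints, and its distribution lies outside that neighborhood.

(b) Take an order $\pi$ of width at most $K$ with $Y$ before $X$. By proposition 1, $G_\pi$ has in-degree at most $K$, and $p$ is a limit of distributions $q$ faithful to $G_\pi$. The claim is false in these standard models. For fixed $n$, its chance of being announced is at most $\alpha$ under each $q^n$, and hence under the limit $p^n$.

(c) Take $\pi$ from proposition 4, and set $R=(\mathrm{pa}_\pi(X)\cup\mathrm{pa}_\pi(Y))\setminus\{Y\}$. The isolated vertices $a_1,b_1,\dots,a_j,b_j$ of $G$ are isolated in $G_\pi$. Let $D$ consist of these vertices together with $X$ and $Y$. Put $r_i=Y$ for odd $i$ and $r_i=X$ for even $i$.

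For $1\le i\le j$, define $H_i$ as follows. Vertices outside $D$ keep their parents from $G_\pi$. Every member of $R$ is a parent of every member of $D$. The edges within $D$ are
$$a_i\to r_i\leftarrow b_i,\qquad r_i\to r_{i+1},$$
together with $r_l\to a_l$, $r_l\to b_l$ and $a_l\to b_l$ for each $l<i$.

The graph $H_i$ is acyclic, since $D$ can be placed as a block at the consecutive positions of $Y$ and $X$ in $\pi$. Its in-degree is at most $\mathrm{ew}(X,Y)+\Delta+2\le K$. The arrow $r_i\to r_{i+1}$ is essential, because $a_i\to r_i\leftarrow b_i$ is an unshielded collider and $a_i$ is not adjacent to $r_{i+1}$.

Since $G_\pi$ is a subgraph of $H_1$, the distribution $p$ is Markov for $H_1$. For $i<j$, compare two graphs: $H_i$ with $a_i\to b_i$ added, and $H_{i+1}$ with the two edges $a_{i+1}\to r_{i+1}\leftarrow b_{i+1}$ removed. They have the same skeleton, and their vertices outside $D$ have the same parents. In both, two nonadjacent parents of a member of $D$ must both lie in $R$. So they have the same unshielded colliders and are equivalent. Hence every distribution Markov for $H_i$ is Markov for $H_{i+1}$.

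We finish with the argument of Kelly and Mayo-Wilson. Put $q_0=p$, and choose $n_0$ by consistency. Given $q_i$ and $n_0,\dots,n_i$, choose $q_{i+1}$ faithful to $H_{i+1}$. Take it so close to $q_i$ that it stays in the neighborhood and preserves the strict inequalities at $n_0,\dots,n_i$. Choose $n_{i+1}>n_i$ by consistency at $q_{i+1}$. Then $q=q_j$ is as required. ⊣

By (a) and (b), no honest method verifies a claim "$X$ causes $Y$" that $M_\alpha$ misses, even if that method is allowed to assume faithfulness. We record three further consequences.

**Arrows.** Suppose that there are no hidden variables. Then nonadjacent variables are separated by at most $K$ others. So one may honestly strengthen "$X$ causes $Y$" to "$X\to Y$" once every constraint $X\amalg Y\mid P$ with $|P|\le K$ has been rejected. Every arrow of $G$ with $\tau(X,Y)>K$ is eventually verified in this way.

**Effects.** In a Gaussian model without hidden variables, the total effect of $X$ on $Y$ is zero unless $X$ causes $Y$. If it does, the effect is the coefficient of $X$ in the regression of $Y$ on $X$ and the parents of $X$ (Maathuis et al. 2009). Take simultaneous $1-\alpha$ intervals for this coefficient over all adjustment sets of size at most $K$. Form their union, and add the point $0$ until $M_\alpha$ announces that $X$ causes $Y$. This set has uniform coverage at least $1-2\alpha$. If $X\to Y$ is an arrow of $G$, all the coefficients are nonzero at $p$. So for a stable arrow the set is bounded away from zero with chance tending to one. Without a sparsity bound, that is impossible by (b).

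**Groups.** The first paragraph of the proof of proposition 4 shows that, in an order of width at most $K$, the ancestors of $Y$ that follow $Y$ induce a subgraph of $M(Y)$ of treewidth at most $K$. So $M_\alpha$ eventually announces "some member of $S$ causes $Y$" whenever $S$ induces a subgraph of larger treewidth. In a grid with arrows pointing up and to the right, this applies to every square block of proper ancestors of $Y$ with side $K+1$.

## 7 Stable Conclusions in Random Networks

We next show that stability is common. Let $V=\{1,\dots,d\}$, and include each arrow $u\to v$ with $u<v$ independently with chance $k/d$. The method is not told the numbering. Assume that
$$\log^2d\le k=o(d).$$
"With high probability" means with probability tending to one as $d\to\infty$.

Fix a small $\varepsilon>0$, and put $h=\lceil\varepsilon d\rceil$. Call a pair $(X,Y)$ **distant** if $Y-X\ge5h$. All but a fraction $10\varepsilon+o(1)$ of the pairs $X<Y$ are distant, and with high probability the same is true of the arrows. For $Y>5h$, define
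$$S_Y=\{1,\dots,Y-3h\}.$$
This set is closed under taking parents. It contains $\{1,\dots,2h\}$ and every $X$ for which $(X,Y)$ is distant.

**Proposition 6.** *Fix an integer $m$, and let $\ell=\lceil2\log d/\log k\rceil+1$. With high probability:*

*(G1) Each vertex has at most $2k$ neighbors. It has at least $\varepsilon k/2$ neighbors in each interval of $h$ vertices that omits it.*

*(G2) The largest number of parents shared by two vertices is $o(k)$.*

*(G3) Whenever $t-v\ge h$, there are $m+1$ directed paths of length $\ell$ from $v$ to $t$ with disjoint interiors.*

**Proof:** (G1) and (G2) follow from Chernoff's bound and a union bound, since $k/\log d\to\infty$ and the mean number of shared parents is at most $k^2/d=o(k)$.

For (G3), choose $\ell-1$ successive blocks between $v$ and $t$. Let each consist of $m+1$ parts of size $s=\lfloor(h-1)/((\ell-1)(m+1))\rfloor$. Put $\mu=sk/d$. For constants $c,c'>0$ we have $\mu\ge ck/\ell\ge c'\sqrt k\log k$. So $\mu/\log d\to\infty$, and $\mu\ge4\sqrt k$ for large $d$.

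Explore from $v$ through the $i$th part of each block in turn. If $r\ge1$ vertices have been reached at one step, the number reached at the next is binomial with mean at least $\frac12\min(r\mu,s)\ge\mu/2$. It is at least $\frac14\min(r\mu,s)$, except with probability $e^{-\mu/16}$. Since $(\mu/4)^{\ell-1}\ge d$, at least $s/4$ vertices of the last part are reached. One of them is a parent of $t$, except with probability $e^{-\mu/4}$. Take a union bound over $v$, $t$, $i$ and the steps. ⊣

**Theorem 2.** *There is $c_\varepsilon>0$ such that, with high probability, every distant pair is an ancestor pair and satisfies*
$$\tau(X,Y)\ge c_\varepsilon\min(k^2,d),$$
*while every ancestor pair satisfies $\tau(X,Y)\le\min(5k^2,d)$.*

*Consequently, with high probability, the following hold at every distribution faithful to $G$. If $2k\le K=o(\min(k^2,d))$, then "$X$ causes $Y$" is stable for all but a vanishing fraction of the ancestor pairs, and of the arrows. If $K\ge\min(5k^2,d)$, it is stable for none.*

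**Proof:** Fix $Y>5h$ and $v\in S_Y$, and let $I=\{Y-3h+1,\dots,Y-2h\}$. Condition on the arrows from $v$ into $I$, and suppose that there are at least $\varepsilon k/2$ of them, as in (G1). Each other member of $S_Y$ then shares a child in $I$ with $v$, independently, with probability at least $1-e^{-\varepsilon k^2/(2d)}$.

Since $|S_Y|\ge2h$, the expected number of such members is at least $2c_\varepsilon\min(k^2,d)$ for a suitable $c_\varepsilon$. By Chernoff's bound, with high probability the actual number is at least half of that for all $v$ and $Y$. By (G3), $S_Y\cup I\subseteq\mathrm{An}(Y)$. Thus $S_Y$ induces a subgraph of $M(Y)$ of minimum degree at least $c_\varepsilon\min(k^2,d)$. Propositions 4 and 5 give the lower bound.

By (G1), degrees in $M(Y)$ are at most $4k^2$, and $\Delta\le2k$. The same propositions give $\tau\le5k^2$, and $\tau\le d$ is trivial. The consequences follow from theorem 1, since $\varepsilon$ is arbitrary. ⊣

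## 8 Verification from Polynomial Samples

Theorem 2 does not say how long verification takes. The difficulty is that a rival network can choose among about $d^K$ parent sets for each variable, and may use that freedom to arrange very precise cancellations. A union bound over parent sets would give a superpolynomial sample size. We show that the cancellation a rival needs is determined by a bounded number of vertices.

Write the Gaussian model as $\mathbf X=B^{\top}\mathbf X+\xi$, where $B_{uv}$ is the weight of $u\to v$ and $\xi$ is standard Gaussian. Unit error variances are only a choice of units, which does not affect $M_\alpha$.

**Theorem 3.** *Fix $\alpha,\varepsilon>0$ and $\gamma\ge2$. Let $G$ be the random network of section 7, and let $2k\le K\le\gamma k$. Given $G$, let the weights be independent, with densities at most $\phi=k^\gamma$. Suppose that the operator norm satisfies $\|B\|\le1/8$ with high probability.*

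*There is a constant $C=C(\varepsilon,\gamma)$ such that, with high probability, every $S_Y$ is locked to $Y$ by sample size $d^{C}$. In particular, $M_\alpha$ has then announced "$X$ causes $Y$" for every distant pair.*

By (G1), the hypotheses hold for weights uniform on $[-1/(16k),1/(16k)]$. By the norm bound of Bandeira and van Handel (2016), they also hold for weights uniform on $[-c/\sqrt k,c/\sqrt k]$, with $c$ a small constant. These hypotheses concern only the power of the method. Its honesty does not depend on them.

**Proof:** Let $m=\lceil4(4\gamma+3)/\varepsilon\rceil$, and fix a graph satisfying (G1)–(G3). Put
$$U=I-B,\qquad\theta=d^{-C_1},\qquad\theta_1=\phi d^5\theta,\qquad\lambda=\theta^2/d,$$
where $C_1$ is a sufficiently large constant depending on $\varepsilon$ and $\gamma$. With high probability, $\|B\|\le1/8$ and every edge weight has absolute value at least $1/(\phi d^3)$.

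*Step 1: large coordinates spread to parents.* Given a vector $z$, let $o=U^{-1}z$, so that
$$o_u=z_u+\sum_cB_{uc}o_c.\tag{1}$$
Call $u$ **exceptional** for $z$ if $|o_u|\le\theta^2$ although some child $c$ of $u$ has $|o_c|\ge\theta$. We claim that, with high probability, every $z$ with $\|z\|\le2$ and at most $K+1$ nonzero entries has fewer than $4(K+1)$ exceptional vertices.

Round the entries of $z$ toward zero to multiples of $\theta^2/d$, obtaining $z'$. There are at most $(5d^2/\theta^2)^{K+1}$ possible results. Let $o'=U^{-1}z'$. If $\|B\|\le1/8$, then $\|o-o'\|\le\theta^2$. So an exceptional $u$ has $|o'_u|\le2\theta^2$ and a child $c$ with $|o'_c|\ge\theta/2$.

Fix $z'$, and reveal the rows of $B$ in decreasing order. When row $u$ is reached, the values $o'_c$ for $c>u$ are known. If some child has $|o'_c|\ge\theta/2$, then (1) and the density bound on $B_{uc}$ show that $|o'_u|\le2\theta^2$ has conditional probability at most $8\phi\theta$. The probability that $\|B\|\le1/8$ and the claim fails is therefore at most
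$$\big(5d^2\theta^{-2}(8d\phi\theta)^4\big)^{K+1}=o(1).$$

*Step 2: a successful parent set has few large coordinates.* Work on the events above. Suppose that, for some $Y$, some $v\in S_Y$ and some $P\not\ni v$ with $|P|\le K$,
$$|\rho(v,u\mid P)|\le\lambda\quad\text{for all }u\in(S_Y\cup\{Y\})\setminus(P\cup\{v\}).\tag{2}$$
We show that this has vanishing probability.

Let $z^\top\mathbf X$ be the residual of $v$ on $P$, divided by the variance of that residual. Put $o=U^{-1}z$ and $y=\Sigma z$, where $\Sigma=U^{-\top}U^{-1}$ is the covariance matrix. Then $z$ is supported on $P\cup\{v\}$, $y_v=1$, $y$ vanishes on $P$, and
$$o_c=y_c-\sum_uB_{uc}y_u.\tag{3}$$
The eigenvalues of $\Sigma$ lie between $(8/9)^2$ and $(8/7)^2$, and hence so do all conditional variances. It follows that $\|z\|\le2$. By (2), it also follows that $|y_u|\le2\lambda$ for all $u\in S_Y\cup\{Y\}$ other than $v$.

Since $S_Y$ is closed under parents, (3) has two consequences for $c\in S_Y\setminus\{v\}$:

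- if $c$ is not a child of $v$, then $|o_c|\le d\lambda=\theta^2$;
- if $c$ is a child of $v$, then $|o_c|\ge|B_{vc}|-\theta^2\ge\theta$.

Let $J_0=\{c:|o_c|\ge\theta\}$. A parent in $S_Y$ of a member of $J_0$ is either $v$, a child of $v$, or exceptional. So there are at most $1+2k+4(K+1)\le(4\gamma+3)k$ such parents. On the other hand, by (G1) and (G2), any $m$ vertices greater than $h$ have at least
$$m\varepsilon k/2-o(k)\ge2(4\gamma+3)k-o(k)$$
parents in $\{1,\dots,h\}$. So $J_0$ has fewer than $m$ members greater than $h$.

If $v\le h$, then $v$ has at least $\varepsilon k/2$ children in $\{h+1,\dots,2h\}$. All of them lie in $J_0$, which is impossible. So $v>h$. Then no vertex up to $h$ is $v$ or a child of $v$, and therefore $|J_0|<m$.

*Step 3: a remote covariance is tiny.* We find a set $J\ni v$ with $|J|\le m$, and a vertex $t\notin J$ with $t-v\ge h$, such that
$$|y_t|\le2\lambda\qquad\text{and}\qquad|o_u|\le\theta_1\ \text{ for all }u\notin J.\tag{4}$$
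If $|o_Y|<\theta_1$, take $t=Y$ and $J=(J_0\cup\{v\})\setminus\{Y\}$.

Otherwise take $J=J_0\cup\{v\}$. By (G1) and (G2), $Y$ has a parent $t\ge Y-h$ that is outside $J$ and has no child in $J_0\setminus\{Y\}$. By (1),
$$|z_t|\ge\theta_1/(\phi d^3)-d\theta>0.$$
So $t\in P$ and $y_t=0$, and (4) holds again.

Let $Q=J\cap P$, and let $D_J$ be the coordinate projection onto $J$. Form a matrix $N$ from
$$(I-D_JBD_J)(I-B^\top)$$
by replacing row $u$ with the unit row $e_u^\top$ for each $u\in Q\cup\{v\}$. We compute $Ny$, using $(I-B^\top)y=o$:

- on $Q\cup\{v\}$, it agrees with $e_v$;
- at $u\notin J$, it equals $o_u$;
- at the remaining $u\in J$ we have $z_u=0$, so by (1) it equals $\sum_{c\notin J}B_{uc}o_c$.

Thus $\|Ny-e_v\|\le d\theta_1$. Also $\|N-I\|\le17/64$, so $\|N^{-1}-I\|<1/2$. With (4), this gives
$$|(N^{-1})_{tv}|\le2\lambda+2d\theta_1\le3\phi d^6\theta.\tag{5}$$
As a function of the weights, the left side of (5) is determined by $(v,t,J,Q)$. There are at most $d^2(2d+1)^m$ such tuples, however many parent sets there may be.

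*Step 4: inequality (5) is improbable.* Fix a tuple $(v,t,J,Q)$ of the kind just described. By (G3), there is a directed path $v=w_0\to\dots\to w_\ell=t$ with $w_1,\dots,w_\ell\notin J$. Let $b_1,\dots,b_\ell$ be its weights, and let $T$ be the set of vertices off the path. Condition on all other weights.

Because $w_i\notin J$, the weight $b_i$ occurs in $N$ only as the entry $-b_i$ at position $(w_i,w_{i-1})$. In particular the principal submatrix $N_{TT}$ is fixed. We may assume that it is invertible, since otherwise $\|B\|>1/8$.

Let $f$ be the cofactor of position $(v,t)$ in $N$, divided by $\det N_{TT}$. It is affine in each $b_i$, and the coefficient of $b_1\cdots b_\ell$ is $\pm1$. If $b$ has density at most $\phi$ and $a\ne0$, then $\mathbb E|ab+a'|^{-1/2}\le3\sqrt\phi\,|a|^{-1/2}$. Integrating out one weight at a time gives
$$\mathbb E|f|^{-1/2}\le(3\sqrt\phi)^\ell.$$

When $\|B\|\le1/8$, we have $f=(N^{-1})_{tv}\det N/\det N_{TT}$. By Jacobi's identity, $\det N_{TT}/\det N$ is the principal minor of $N^{-1}$ on the path. Its absolute value is at least $2^{-\ell-1}$, because $\|N^{-1}-I\|<1/2$. So (5) implies $|f|\le2^{\ell+1}\cdot3\phi d^6\theta$. By Markov's inequality, this has probability at most
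$$(3\sqrt\phi)^\ell\,(2^{\ell+1}\cdot3\phi d^6\theta)^{1/2}\le d^{C_2}\sqrt\theta.$$
Here $C_2$ depends only on $\gamma$, because $k^\ell\le d^4$. For large $C_1$, the sum over all tuples tends to zero.

So, with high probability, (2) fails for all $Y$, $v$ and $P$. Take $C$ so large that $\lambda_n<\lambda/2$ at $n=d^C$. At that sample size, every constraint with $|\rho|>\lambda$ is rejected, except with chance $\alpha/(2n^2)$. Each $S_Y$ is then locked to $Y$, and proposition 3 completes the proof. ⊣

## 9 What Does Sparsity Justify?

Given a bound on the number of direct causes, observational conclusions fall into two classes. For those whose flipping threshold is at most $K$, faithfulness provides no error control, and the analysis in terms of retractions remains the relevant one. The others admit the experimenter's kind of guarantee: suspend judgment until the evidence suffices, then announce the conclusion, with chance at most $\alpha$ of ever announcing a falsehood. In the random networks studied here, almost all causal relations belong to the second class over a wide range of $K$.

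The threshold also serves as a sensitivity analysis. Someone who accepts the distribution $p$, but denies that $X$ causes $Y$, must hold that some variable has at least $\tau(X,Y)$ direct causes, or that hidden causes tie together a comparably large cluster of variables and their parents.

The results have limits. The bound $K$ is a real presupposition, which data can refute but cannot establish. Some restriction on hidden variables is necessary, since one hidden variable with unrestricted children can take over the role of $X$ and leave $X$ as a precise measurement of it. A variable with a small Markov blanket has a small threshold, so for large $K$ only claims about groups are verifiable in networks of bounded degree. Finally, the exponent in theorem 3 is large, and the running time is exponential in $K$. It remains open whether polynomial samples suffice for all $K=o(\min(k^2,d))$, and whether stable conclusions can be verified in polynomial time.
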